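# THE RATE OF FICTITIOUS PLAY IN SMOOTH ZERO-SUM GAMES ON A CUBE

Claude

*Autonomous unpublished manuscript*

Let $X$ and $Y$ be non-empty compact subsets of $[0,1]^d$, and let $A$ be a continuous function on $[0,1]^{2d}$. These data define a zero-sum game: one player selects $x\in X$, the other selects $y\in Y$, and the first receives $A(x,y)$ from the second. Every matrix game is of this form, with $X,Y$ finite and $A$ a polynomial. By the minimax theorem for continuous games [6], there is exactly one number $v$, the value, such that
$$\min_{y\in Y}\int A(x,y)\,d\mu(x)\le v\le\max_{x\in X}\int A(x,y)\,d\nu(y)\tag{1}$$
for all probability measures $\mu$ on $X$ and $\nu$ on $Y$.

In Brown's method of fictitious play [2], each player repeatedly makes a best reply to the record of his opponent. Robinson [8] proved for matrix games that the resulting bounds in (1) tend to $v$, and Danskin [3] extended this to continuous games. For an $m\times n$ matrix, Shapiro [9] bounded the error after $t$ steps by $O(t^{-1/(m+n-2)})$. The exponent must deteriorate with the size of the matrix. Daskalakis and Pan [4] showed this for adversarial tie-breaking, and Abernethy, Lazarsfeld and Wibisono [1], extending an example of Wang [10], showed it for unique best replies. Shapiro's estimate says nothing about a continuum of strategies, and we know of no published rate for general Lipschitz games, even on the unit square.

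We determine the worst-case rate, up to powers of $\log\log t$, for every dimension $d$ and every finite degree of smoothness $\alpha>0$. It is
$$(\log t)^{-\kappa},\qquad \kappa=\frac32+\frac{\alpha}{d}.$$
For Lipschitz games on the square the exponent is thus $5/2$. No convexity is assumed, and the constant in the upper bound does not depend on $X$ and $Y$. The bound therefore holds uniformly for all matrices, of any size, obtained by sampling $A$. (For one fixed matrix, Shapiro's estimate is eventually the better one.)

Put $p=\lceil\alpha\rceil-1$. For a function $f$ on a cube, $\|f\|_\alpha$ is the largest among the suprema of the absolute values of its partial derivatives of order at most $p$ and the $(\alpha-p)$-Hölder constants of those of order $p$. By Taylor's formula, on any subcube of side $\rho$ the function $f$ is within $C\|f\|_\alpha\rho^\alpha$ of a polynomial of degree at most $p$. Throughout, $C$ and $c$ are positive constants depending only on $\alpha$ and $d$.

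**Definition 1.** A *vector system with tolerance $E$* consists of points $x_t\in X$, $y_t\in Y$ and continuous functions $U_t$ on $Y$, $V_t$ on $X$, for $t=0,1,\dots$, such that $\min U_0=\max V_0$,
$$U_{t+1}=U_t+A(x_t,\cdot),\qquad V_{t+1}=V_t+A(\cdot,y_t),$$
and
$$V_t(x_t)\ge\max V_t-E,\qquad U_t(y_t)\le\min U_t+E .$$
Its *gap* is $G(t)=\max V_t-\min U_t$.

Robinson's simultaneous systems have tolerance $0$. Her alternating systems have tolerance $2$ when $|A|\le1$. By (1),
$$\min U_t\le\max U_0+tv,\qquad \max V_t\ge\min V_0+tv.$$
Hence both $\min U_t/t$ and $\max V_t/t$ are within $G(t)/t+O(1/t)$ of $v$, and the last term is absent when $U_0=V_0=0$.

**Theorem 1.** *Let $\|A\|_\alpha\le1$ and $E\ge1$. For every vector system with tolerance $E$ and every $t\ge16E$,*
$$\frac{G(t)}t\le C\,\frac{(\log\log(t/E))^{3+\alpha+3\alpha/d}}{(\log (t/E))^{\kappa}} .$$

**Theorem 2.** *Let $X=Y=[0,1]^d$. There are a function $A$ with $\|A\|_\alpha\le1$ and a vector system with tolerance $0$ and $U_0=V_0=0$, in which both best replies are unique for every $t\ge1$, such that for infinitely many $t$*
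$$\frac{G(t)}t\ge\frac{c}{(\log t)^{\kappa}(\log\log t)^{2\alpha+5/2}} .$$
*If the right side is replaced by $\exp(-C(\log\log t)^2)$, then $A$ may be taken infinitely differentiable.*

In particular, an infinitely differentiable game on the square need not have any polynomial rate.

Theorem 1 rests on four lemmas and Theorem 2 on two more. With $L=\log t$, the exponent arises from three factors. In a typical interval of time, only a fraction about $L^{-1}$ of the moves contribute to the growth of $G$. The opponent's frequencies there differ by about $L^{-1/2}$ from his earlier ones. Interpolation in about $L$ small cubes gains a further $L^{-\alpha/d}$.

Lemma 1 is a form of the reasoning in Lemmas 2 and 3 of [8]. The log-determinant of Lemma 2 is a familiar potential in online regression. The use of entropy and Pinsker's inequality in Lemma 4 follows Neyman's treatment [7] of martingales of probabilities.

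Until Theorem 1 is proved, we assume its hypotheses. For an interval of integers $P=[s,s')$, define the *slope* $\sigma(P)=(G(s')-G(s))/|P|$. Define also, on the whole cube,
$$f_P(x)=\frac1{|P|}\Big(\max V_{s'}-\max V_s-\sum_{r\in P}A(x,y_r)\Big),$$
$$g_P(y)=\frac1{|P|}\Big(\sum_{r\in P}A(x_r,y)-\min U_{s'}+\min U_s\Big).$$
All three quantities are at most $2$ in absolute value.

**Lemma 1.** *We have*
$$\sigma(P)=\frac1{|P|}\sum_{r\in P}\big(f_P(x_r)+g_P(y_r)\big).\tag{2}$$
*Moreover, for every time $r$,*
$$-\frac{E+2|r-s|}{|P|}\le f_P(x_r)\le\frac{E+2|r-s'|}{|P|},\tag{3}$$
*and the same bounds hold for $g_P(y_r)$.*

*Proof.* In (2) the two double sums of pay-offs cancel. For (3), the number $\max V_u-V_u(x_r)$ is non-negative, is at most $E$ when $u=r$, and changes by at most $2$ when $u$ changes by $1$. Its increment from $u=s$ to $u=s'$ is $|P|f_P(x_r)$. The argument for $g_P$ is the same. ∎

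**Lemma 2.** *Let $\Gamma\subset\mathbb R^d$ have at most $N$ points, where $N\ge3$, and let $0<\varepsilon\le\frac12$. There is a non-decreasing function $\Phi$ on the subsets of $\Gamma$, with*
$$0\le\Phi\le C(\log N)^{d+1}\log(1/\varepsilon),$$
*which has the following property. If $S_0,S_1,S_2\subset S$ and $\Phi(S)-\Phi(S_i)\le\frac16$ for each $i$, then every polynomial $\pi$ of degree at most $p$ satisfies*
$$\max_S|\pi|\le3\max_{S_0\cap S_1\cap S_2}|\pi|+3\varepsilon\max_\Gamma|\pi| .$$
*A maximum over the empty set is read as $0$.*

*Proof.* Let $\ell=\lceil\log N\rceil$. The restrictions to $\Gamma$ of polynomials of degree at most $p\ell$ form a space of dimension at most $(p\ell+1)^d$. On this space consider the positive definite forms
$$Q_S(F)=\sum_{z\in S}F(z)^2+\varepsilon^{2\ell}\sum_{z\in\Gamma}F(z)^2 ,$$
and put $\Phi(S)=\log(\det Q_S/\det Q_\emptyset)$. This is non-decreasing in $S$. It has the stated size because $Q_S\le(1+\varepsilon^{-2\ell})Q_\emptyset$.

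The eigenvalues of $Q_{S_i}$ relative to $Q_S$ are at most $1$, and their product is at least $e^{-1/6}$. Each is therefore at least $\frac56$, so that
$$\sum_{z\in S\setminus S_i}F(z)^2\le\tfrac16Q_S(F).$$
Adding the three inequalities gives $Q_S\le2Q_{S_0\cap S_1\cap S_2}$. Apply this to $F=\pi^\ell$, take roots of order $2\ell$, and use $(2N)^{1/(2\ell)}<3$. ∎

Let $B$ be a positive even integer and put $\varepsilon=1/B$. Since $A$ is Hölder continuous, there is a grid $\Gamma\subset[0,1]^d$ of $N$ points, $3\le N\le B^C$, such that rounding either argument to the grid changes $A$ by at most $\varepsilon$. Write $\hat x$ for the rounded point.

Let $1/\rho$ be a positive integer, and partition the cube into $\rho^{-d}$ cubical *cells* of side $\rho$. Apply Lemma 2 to the grid points of each cell. From now on, $\Phi(S)$ denotes the sum of the resulting functions, each evaluated on the part of $S$ in its cell. Thus
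$$0\le\Phi\le C\rho^{-d}(\log B)^{d+2}.\tag{4}$$
For an interval $J$, let $\mu_J$ be the empirical distribution of the points $\hat x_r$, $r\in J$, and let $S(J)$ be its support. Let $\nu_J$ be the empirical distribution of the points $\hat y_r$.

**Definition 2.** A *frame* is given by integers $t_0\ge0$, $h\ge E$ and $0\le j<B$. Its *window* $W=[t_0,t_0+B^2h)$ is cut into consecutive intervals $P_0,\dots,P_{B-1}$ of length $Bh$. We write $P=P_j=[t_1,t_2)$ and
$$J_0=[t_0,t_0+h),\qquad J_1=[t_1,t_1+h),\qquad J_2=[t_2-h,t_2).$$
To the frame we attach the non-negative numbers
$$\beta=1-\mu_P(S(J_2)),\qquad \Delta=\sum_{i=0}^2\big(\Phi(S(W))-\Phi(S(J_i))\big),$$
$$\chi=\|\mu_P-\mu_W\|_{\ell^1}+\frac1B\sum_{i=0}^{B-1}\|\mu_{P_i}-\mu_W\|_{\ell^1}.$$
The numbers $\beta',\Delta',\chi'$ are formed in the same way from the moves of the second player.

We fix the constant $\eta=2^{-\kappa-4}$.

**Lemma 3.** *If a frame has $j\ge\eta B$ and $\Delta,\Delta'\le\frac16$, then*
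$$\sigma(P)\le C\varepsilon+C\rho^\alpha(\beta\chi'+\beta'\chi).$$

*Proof.* Let $P^-=[t_0,t_1)$ and $F=f_P-f_{P^-}$. Since $\nu_{P^-}$ is the mean of $\nu_{P_0},\dots,\nu_{P_{j-1}}$, we have $\|\nu_P-\nu_{P^-}\|_{\ell^1}\le\chi'/\eta$. Up to an additive constant and an error of at most $2\varepsilon$, the function $F$ equals
$$\int A(\cdot,y)\,d(\nu_{P^-}-\nu_P)(y),$$
whose norm $\|\cdot\|_\alpha$ is at most $\chi'/\eta$. So on each cell there is a polynomial $\pi$ of degree at most $p$ with
$$|F-\pi|\le C(\varepsilon+\rho^\alpha\chi').\tag{5}$$
As $|F|\le4$ and $\chi'\le4$, we also have $|\pi|\le C$ on the cell.

Suppose that $z\in S(J_0)\cap S(J_1)\cap S(J_2)$. Apply (3) to a move in $J_1$ and a move in $J_2$ which round to $z$. The first gives $f_P(z)\ge-4\varepsilon$ and the second gives $f_P(z)\le4\varepsilon$. Moves in $J_0$ and $J_1$ likewise give $|f_{P^-}(z)|\le4\varepsilon$. Hence $|F(z)|\le8\varepsilon$.

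Because $\Delta\le\frac16$, Lemma 2 applies in every cell. Together with (5), it gives
$$|F|\le C(\varepsilon+\rho^\alpha\chi')\quad\text{on }S(W).$$

Now let $r\in P$. By (3), $f_{P^-}(x_r)\le3/j\le3\varepsilon/\eta$. Therefore
$$f_P(x_r)\le f_{P^-}(x_r)+F(\hat x_r)+2\varepsilon\le C(\varepsilon+\rho^\alpha\chi').$$
If $\hat x_r\in S(J_2)$, then (3), applied to a move in $J_2$ with the same rounding, gives the better bound $f_P(x_r)\le5\varepsilon$. This covers all but a fraction $\beta$ of the times in $P$. So the mean of $f_P(x_r)$ over $P$ is at most $C\varepsilon+C\rho^\alpha\beta\chi'$. The corresponding bound for $g_P$ and the identity (2) finish the proof. ∎

**Lemma 4.** *Consider any sequence of moves of period $T$. Fix integers $h_0\ge E$ and $K\ge1$. Choose integers $t_0\in[0,T)$, $j\in[0,B)$ and $k\in[0,K)$ uniformly and independently, and put $h=h_0B^{2k}$. Then the resulting frame satisfies*
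$$\mathbb E\Delta\le\frac{3\max\Phi}K,\qquad \mathbb E\chi\le2\sqrt{\frac{2\log N}K},\qquad \mathbb E\beta\le\frac{4\log N}K,$$
*and the same bounds hold for $\Delta',\chi',\beta'$.*

*Proof.* Given $k$, each of $W,J_0,J_1,J_2$ has a uniformly distributed position modulo $T$. Let $\phi(u)$ be the mean of $\Phi(S(J))$ over all positions of an interval $J$ of length $u$. The conditional mean of $\Delta$ is then $3(\phi(B^2h)-\phi(h))$. The sum over $k$ telescopes, which proves the first bound.

Let $e(u)\in[0,\log N]$ be the corresponding mean of the entropy of $\mu_J$. Suppose that a uniformly placed interval $J'$ of length $u'$ is cut into intervals of length $u$, and that $J$ is a uniformly chosen piece. Since $\mu_{J'}$ is the mean of the distributions of the pieces, the relative entropy satisfies
$$\mathbb E\,\mathrm{KL}(\mu_J\,\|\,\mu_{J'})=e(u')-e(u).\tag{6}$$
In particular $e(u)\le e(u')$ whenever $u$ divides $u'$. Consequently $e(B^2h)-e(Bh)$ and $e(2Bh)-e(h)$ are both at most $e(B^2h)-e(h)$, whose mean over $k$ is at most $(\log N)/K$. The second bound now follows from (6), Pinsker's inequality $\|\mu-\mu'\|_{\ell^1}^2\le2\,\mathrm{KL}(\mu\|\mu')$, and Jensen's inequality.

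For the third bound, choose $i\in\{1,\dots,2B\}$ uniformly and independently. Let $J'$ be the interval of length $2Bh$ whose $i$-th piece of length $h$ is $J_2$. Then (6) applies to $J_2$ and $J'$, and
$$\mathrm{KL}(\mu_{J_2}\|\mu_{J'})\ge-\log\mu_{J'}(S(J_2))\ge1-\mu_{J'}(S(J_2)).$$
With probability greater than $\frac12$ we have $i\ge B$. In that case $P\subset J'$, and the right side is at least $\beta/2$. So the mean of $\beta$, given $k$, is at most $4(e(2Bh)-e(h))$. ∎

*Proof of Theorem 1.* For $u>0$ put
$$\psi(u)=\lambda^{-\kappa}(\log\lambda)^{3+\alpha+3\alpha/d},\qquad\lambda=\max(\log u,\lambda_0),$$
where the constant $\lambda_0\ge3$ is large enough to make $\psi$ non-increasing. Then $\psi(\sqrt u)\le2^\kappa\psi(u)$.

Among the non-empty intervals $I\subset[0,t)$, choose one which maximizes $\sigma(I)/\psi(|I|/E)$. Let $T$ be its length and $\sigma$ its slope, and put $L=\log(T/E)$. Since $[0,t)$ has slope $G(t)/t$, it suffices to prove that $\sigma\le C\psi(T/E)$. We may suppose that $\sigma>0$. As $\sigma\le2$, we may also suppose that $L$ exceeds any given constant. By the choice of $I$,
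$$\sigma(P)\le2^\kappa\sigma\qquad\text{if }P\subset I\text{ and }|P|\ge\sqrt{TE}.\tag{7}$$

Count time from the beginning of $I$, and extend periodically the moves made in $I$ and the increments of $G$ in $I$. Let $B$ be the least even integer not below $L^\kappa$, and take a random frame as in Lemma 4 with
$$h_0=\lceil\sqrt{TE}\,\rceil,\qquad K=\Big\lfloor\frac L{8\log B}\Big\rfloor,\qquad \frac1\rho=\Big\lfloor c_1\Big(\frac L{(\log L)^{d+3}}\Big)^{1/d}\Big\rfloor .$$
By (4) and Lemma 4, a sufficiently small constant $c_1$ makes $\mathbb E\Delta$ and $\mathbb E\Delta'$ at most $\eta/6$. The probability that $j<\eta B$ is at most $2\eta$. Markov's inequality, applied to the six numbers attached to the frame, now shows that outside an event of probability at most $8\eta=2^{-\kappa-1}$,
$$j\ge\eta B,\qquad\Delta,\Delta'\le\tfrac16,\qquad\beta,\beta'\le\frac{C(\log L)^2}L,\qquad\chi,\chi'\le\frac{C\log L}{\sqrt L}.$$
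If these conditions hold and $W\subset I$, then the frame belongs to the original vector system, and Lemma 3 gives $\sigma(P)\le C\psi(T/E)$. If they fail and $W\subset I$, we use (7). Finally $|W|\le h_0B^{2K}\le2Te^{-L/4}$. So $W\not\subset I$ has probability at most $2e^{-L/4}$, and in that case we use $\sigma(P)\le2$.

Given its length, $P$ is uniformly placed modulo $T$, so its mean slope is exactly $\sigma$. Hence
$$\sigma\le C\psi(T/E)+\tfrac12\sigma+4e^{-L/4},$$
and it follows that $\sigma\le C\psi(T/E)$. ∎

For Theorem 2 we need matrices of order $O(n)$, with bounded entries, in which the error is still about $n^{-3/2}$ after $2^n$ steps. The play will imitate a binary counter. Nested scales of time also underlie the examples of [1], [4] and [10]. The device of an extra strategy which sets up the initial scores is taken from [10] and [1].

Let $n$ be a large power of $4$. We say that an integer $\tau\in[0,2^n)$ *carries* one *label* of each *type* $k=0,\dots,n$, namely
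$$\tau\bmod2\quad(k=0),\qquad\lfloor\tau/2^{k-1}\rfloor\bmod4\quad(0<k<n),\qquad\lfloor\tau/2^{n-1}\rfloor\quad(k=n).$$
Labels of different types are regarded as distinct, so there are $D=4n$ labels. Let $w_\tau\in\{0,1\}^D$ be the indicator of those carried by $\tau$. Put $\iota_a=1$ if the label $a$ has type $n$, and $\iota_a=0$ otherwise.

**Lemma 5.** *There are a $D\times D$ matrix $M$, whose absolute row and column sums are at most $16$, and numbers $\varphi_a(\tau)\le0$, $\varphi'_a(\tau)\le0$, which vanish whenever $\tau$ carries $a$, such that for $0\le\tau<2^n-1$*
$$\varphi_a(\tau+1)-\varphi_a(\tau)=(Mw_\tau)_a-\iota_a,\qquad\varphi'_a(\tau+1)-\varphi'_a(\tau)=-(M^{\mathsf T}w_{\tau+1})_a .$$
*If $a$ has type $k$, then $|\varphi_a(0)|$ and $|\varphi'_a(0)|$ are at most $2^{k+3}$.*

*Proof.* For $1\le k\le n$, the sign $\theta_k=(-1)^{\lfloor\tau/2^{k-1}\rfloor}$ can be read from the label of type $k$, and also from the label of type $k-1$. Put $M_{ab}=\theta_k(a)\theta_k(b)$ if $a$ has type $k$ and $b$ has type $k-1$. If both have type $k$, put
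$$M_{ab}=\begin{cases}-\theta_1(a)\theta_1(b),&k=0,\\ 2\sin\frac{\pi(a-b)}2-\theta_{k+1}(a)\theta_{k+1}(b),&0<k<n,\\ 2(a-b),&k=n.\end{cases}$$
All other entries are zero. The bound on the row and column sums is immediate.

Fix $a$ of type $k$, and let $b$ be the label of that type carried by $\tau$. We examine the sequences $\gamma(\tau)=(Mw_\tau)_a-\iota_a$ and $\gamma'(\tau)=-(M^{\mathsf T}w_\tau)_a$.

*Case 1: $k=0$.* Here $\gamma'=0$, while $\gamma=-1$ if $b=a$ and $\gamma=1$ otherwise.

*Case 2: $0<k<n$.* Here
$$\gamma=\theta_k(a)\theta_k(b)-\theta_{k+1}(a)\theta_{k+1}(b)+2\sin\tfrac{\pi(a-b)}2,\qquad\gamma'=2\sin\tfrac{\pi(a-b)}2 .$$
The label $b$ passes cyclically through $a,a+1,a+2,a+3$ in runs of equal length. Each of $\gamma,\gamma'$ is zero on the first run, negative on the second, and non-negative on the last two. Each has sum zero over a cycle.

*Case 3: $k=n$.* Both sequences are non-negative before the run on which $b=a$, zero on that run, and negative after it.

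In every case the partial sums prescribed in the lemma, normalized to vanish at the first $\tau$ carrying $a$, are non-positive and vanish at every $\tau$ carrying $a$. The first such $\tau$ is less than $2^{k+1}$, and $|\gamma|,|\gamma'|\le4$. This gives the last assertion. ∎

Given a skew-symmetric matrix $\Omega$ and a sequence of strategies $z_0,z_1,\dots$, we call $\sum_{r<s}\Omega(z,z_r)$ the *score* of $z$ at time $s$.

**Lemma 6.** *For every sufficiently large power $n$ of $4$ there are a skew-symmetric matrix $\Omega$ of order $24n+5$ with entries of size at most $C\sqrt{\log n}$, a distinguished strategy called the tick, and a sequence $z_0,\dots,z_{T-1}$, with the following properties.*

(a) *$2^n\le T\le Cn^{3/2}2^n$, and the tick occurs $2^n-1$ times.*

(b) *At each time $s\le T$, every score is at most one sixth of the number of ticks before $s$. If $s<T$, the score of $z_s$ equals this bound.*

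*Proof.* Put $q=\sqrt D$, $m=2Dq$ and $\Lambda=48\sqrt{\log D}$. Let $H_1$ be a Hadamard matrix of order $D$, that is, a matrix of signs with $H_1^{\mathsf T}H_1=DI$. One exists because $D$ is a power of $2$. Obtain $H_0$ by multiplying the columns of $H_1$ by independent random signs.

For a row $\omega$ of $H_1$, the entries of $M\omega$ are at most $16$ in size. By Hoeffding's inequality [5], a given row $\xi$ of $H_0$ has $|\xi^{\mathsf T}M\omega|>q\Lambda$ with probability at most $2D^{-9/2}$. We fix the signs so that this happens for none of the $D^2$ pairs.

The strategies are divided into three disjoint classes, numbered modulo $3$. For $i=0,1$, class $i$ consists of the $D$ unit vectors (one for each label), the rows of $H_i$, their negatives, and the zero vector. Class $2$ consists of two strategies with identical pay-offs, one of which is the tick.

Pay-offs within a class are zero. For $\xi$ in class $0$ and $\omega$ in class $1$, put
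$$\Omega_0(\xi,\omega)=\begin{cases}0&\text{if both are unit vectors,}\\ \xi^{\mathsf T}M\omega&\text{if exactly one is,}\\ -\xi^{\mathsf T}M\omega/q&\text{if neither is.}\end{cases}$$
For $z$ in class $0$ or $1$ and $z'$ in class $2$, put
$$\Omega_0(z,z')=\big(\tfrac16-D\iota(z)\big)/m,$$
where $\iota(z)=1$ for the two unit vectors of type $n$ in class $0$, and $\iota(z)=0$ otherwise. Extend $\Omega_0$ by skew-symmetry. Then $|\Omega_0|\le\Lambda$.

To obtain $\Omega(z,z')$, add $\Lambda+1$ if the class of $z$ follows that of $z'$, and subtract $\Lambda+1$ if it precedes. Thus $|\Omega|\le3\Lambda$. Each move raises all scores in the following class by at least $1$, and lowers all scores in the preceding class.

We first describe a play in periods $\tau=0,\dots,2^n-1$. A period consists of three batches of $m$ moves, taken from the classes $0,1,2$ in this order. For $i=0,1$, the batch of class $i$ contains:

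- $q$ copies of the unit vector of each label carried by $\tau$;
- for each row $\omega$ of $H_i$, exactly $|\omega\cdot w_\tau|$ copies of $\operatorname{sign}(\omega\cdot w_\tau)\,\omega$;
- zero vectors in the remaining places.

There is room for these, since $\sum_\omega|\omega\cdot w_\tau|\le D\sqrt{n+1}\le Dq$ by the Cauchy–Schwarz inequality. The batch of class $2$ uses the tick once, as its last move.

In a batch of class $0$ or $1$, the unit vectors add up to $qw_\tau$ and the other vectors add up to $Dw_\tau$. Under $\Omega_0$, the batch of class $1$ therefore pays $D(Mw_\tau)_a$ to the unit vector $a$ of class $0$. To any other vector $\xi$ of class $0$ it pays
$$q\,\xi^{\mathsf T}Mw_\tau-(D/q)\,\xi^{\mathsf T}Mw_\tau=0.$$
In the same way, the batch of class $0$ pays $-D(M^{\mathsf T}w_\tau)_a$ to the unit vector $a$ of class $1$, and nothing to the other vectors of that class. The batch of class $2$ pays $\frac16-D\iota(z)$ to each $z$ in classes $0$ and $1$. A strategy of class $2$ receives $Dq/m-\frac13=\frac16$ from the other two batches together. The terms $\pm(\Lambda+1)$ cancel between successive batches of any one class.

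By Lemma 5, we can consequently assign initial scores so that, throughout the batch of its own class in period $\tau$, the score of a strategy is
$$\begin{cases}\tau/6+D\varphi_a(\tau)&\text{for the unit vector }a\text{ of class }0,\\ \tau/6+D\varphi'_a(\tau)&\text{for the unit vector }a\text{ of class }1,\\ \tau/6&\text{for every other strategy.}\end{cases}$$
These scores are at most $\tau/6$, with equality for the strategies played. During the next batch they fall. At any move of period $\tau$ in the batch preceding its own, a strategy has still at least $1$ to gain, so its score is at most $(\tau+1)/6-1$. Thus the assertions of (b) hold from the time $s_0=3m-1$ of the first tick up to the time $3m(2^n-1)$. We keep only this part of the play.

It remains to reach the scores $v_z\le0$ of time $s_0$ from zero. We have $|v_z|\le9m\Lambda$, with an additional $D2^{k+3}$ for a unit vector of type $k$. Hence, for large $n$, the sum of $|v_z|$ over the moves of any one period is at most
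$$27m^2\Lambda+2qD\,2^{n+4}\le m2^{n+5}.$$
Put $T_0=6m2^{n+5}$. Adjoin a strategy $*$ with $\Omega(z,*)=-\Omega(*,z)=v_z/T_0$, and begin by playing it $T_0$ times. The new entries are at most $1$ in size.

During these moves the score of $*$ is zero, while the other scores fall linearly to the values $v_z$. The first tick pays nothing to $*$, because $v_z=0$ for the tick. Each later period pays $*$ non-negative amounts with total at most $\frac16$. So its score in period $\tau$ is at most $\tau/6$, and (b) holds throughout.

There are $2(3D+1)+3=24n+5$ strategies, and (a) follows from $m=16n^{3/2}$. ∎

*Proof of Theorem 2.* For all $j$ beyond a suitable constant, take the matrix of Lemma 6 with $n=n_j=4^j$, and call its set of strategies *block $j$*. Choose disjoint cubes of sides $1/(2j^2)$ in $[0,1]^d$. By subdividing the $j$-th cube, give each strategy of block $j$ its own cube of side
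$$\rho_j=c\,j^{-2}n_j^{-1/d}.$$
Put $\delta_j=j^{-2}\rho_j^\alpha$. Multiply the matrix of block $j$ by a factor $6\gamma_j$, where $\gamma_j=c\,\delta_j/\sqrt{\log n_j}$. We take this $c$ so small that $\gamma_j$ and the resulting entries are at most $\delta_j$ in size.

Adjoin a strategy $\infty$, regarded as later than every block. If $z'$ is the tick of block $j$ and $z$ is later than block $j$, put $\Omega(z,z')=-\Omega(z',z)=\gamma_j$. All remaining entries are zero.

Play the sequences of Lemma 6 one after another, and call the resulting sequence $z_0,z_1,\dots$. Let $\ell(t)$ be the sum of the numbers $\gamma_j$ belonging to the ticks before time $t$. Strategies later than the current block have score $\ell(t)$. By Lemma 6(b), those of the current block have score at most $\ell(t)$, with equality for $z_t$. The scores in a finished block never increase again. So $z_t$ always has the largest score, namely $\ell(t)$.

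If block $j$ ends at time $t_j$, then $2^{n_j}\le t_j\le Cn_j^{3/2}2^{n_j}$, and
$$\frac{\ell(t_j)}{t_j}\ge\frac{c\,\delta_j}{n_j^{3/2}\sqrt{\log n_j}}.\tag{8}$$

We now pass to the cube. For each $z\ne\infty$, take an infinitely differentiable function $0\le\lambda_z\le1$ which is supported in the interior of the cube of $z$ and equals $1$ near its centre. We obtain all these functions by rescaling a single one. Put $\lambda_\infty=1-\sum_{z\ne\infty}\lambda_z$ and
$$A_1(x,y)=\sum_{z,z'}\lambda_z(x)\lambda_{z'}(y)\,\Omega(z,z').$$
Eliminating $\lambda_\infty$, we find
$$\begin{aligned}A_1(x,y)={}&\sum_{z,z'\ne\infty}\lambda_z(x)\lambda_{z'}(y)\big(\Omega(z,z')-\Omega(z,\infty)-\Omega(\infty,z')\big)\\&+\sum_{z\ne\infty}\big(\lambda_z(x)-\lambda_z(y)\big)\Omega(z,\infty).\end{aligned}\tag{9}$$
Collect the terms in which the latest block involved is $j$. Their coefficients are at most $3\delta_j$ in size, since $\Omega(z,z')=\Omega(\infty,z')$ when $z$ is in a later block than $z'$. At most three of these terms have a given point in their support.

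The derivatives of order $r$ of this group are therefore $O(\delta_j\rho_j^{-r})$, for each fixed $r$. Its norm $\|\cdot\|_\alpha$ is then at most $C\delta_j\rho_j^{-\alpha}=Cj^{-2}$. Summing over $j$ gives $\|A_1\|_\alpha\le C$.

Choose distinct points $x_t$ such that $\lambda_{z_t}=1$ near $x_t$. The sum $\sum_{r<t}A_1(x,x_r)$ is a convex combination of the scores at time $t$. It therefore attains its maximum $\ell(t)$ at $x=x_t$.

A second, smaller game removes the ties. Since each strategy is played finitely often, there are infinitely differentiable functions $0\le b_t\le1$ with disjoint supports such that $b_t=1$ exactly at $x_t$. Put $b_\infty=1-\sum_tb_t$. Given positive numbers $\epsilon_r$, define a skew-symmetric matrix on $\{0,1,\dots,\infty\}$ by
$$\Omega'(r+1,r)=\epsilon_r+\tfrac12\epsilon_{r+1},\qquad\Omega'(u,r)=\epsilon_r\quad(u>r+1),$$
and let $A_2(x,y)=\sum_{u,r}b_u(x)b_r(y)\Omega'(u,r)$.

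When $A_2$ is expanded as in (9), the terms whose largest index is $u$ add up to $\epsilon_u$ times a fixed smooth function. If the $\epsilon_u$ decrease fast enough, $A_2$ is therefore infinitely differentiable and $\|A_2\|_\alpha\le1$.

For $t\ge1$, the sum $\sum_{r<t}\Omega'(u,r)$ equals $\sum_{r<t}\epsilon_r+\frac12\epsilon_t$ when $u=t$. It is at most $\sum_{r<t}\epsilon_r$ for every other $u$. Hence $\sum_{r<t}A_2(x,x_r)$ has a positive maximum, attained only at $x_t$.

Let $A=c\,(A_1+A_2)$, with $c$ small enough that $\|A\|_\alpha\le1$, and put $y_t=x_t$ and $U_0=V_0=0$. Since $A$ is skew-symmetric, $U_t=-V_t$. We have obtained a vector system with tolerance $0$, in which both best replies are unique for $t\ge1$, and $G(t)\ge c\,\ell(t)$. Now $\log t_j$ is comparable to $n_j$, and $\log\log t_j$ to $j$. So (8) gives
$$\frac{G(t_j)}{t_j}\ge c\,n_j^{-\kappa}j^{-2\alpha-5/2}\ge\frac{c}{(\log t_j)^\kappa(\log\log t_j)^{2\alpha+5/2}}.$$

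For the last assertion, take $\delta_j=2^{-j^2}$ instead. Then $\sum_j\delta_j\rho_j^{-r}$ converges for every $r$, so $A$ is infinitely differentiable, and (8) gives $G(t_j)/t_j\ge\exp(-C(\log\log t_j)^2)$. ∎
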